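# Exact sampling from sparse graphical models: the optimal number of density evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many evaluations are needed to draw an exact sample from a sparse graphical model on $[0,1]^d$. The cliques are known and have at most $k$ variables, each variable lies in a bounded number of cliques, and the potentials lie in a known Hölder ball of order $s>0$. We show that $O(d^{1+k/(4s+k)})$ expected evaluations of the unnormalised density suffice, as do $O(d^{1+k/(2s+k)})$ evaluations of single potentials. No assumption is made on mixing, convexity or treewidth. For $k\ge2$ and sufficiently large bounds on the degree and the Hölder norm, both orders are optimal in the worst case, even if a total variation error of $1/4$ is allowed. These bounds count evaluations only, and the remaining computation can be exponential in $d$. For bounded treewidth it can be made polynomial, at the price of a factor $d^\eta$ in evaluations, for any $\eta>0$.

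**Keywords** Exact sampling · Graphical models · Information-based complexity · Unbiased estimation · Wavelet Monte Carlo

## 1 Introduction

Independent samples are the most convenient output of a Monte-Carlo method, since they need neither burn-in nor convergence diagnostics. They are hard to obtain when the target is multimodal and is known only through a routine that evaluates its unnormalised density. If that routine is expensive, the natural question is how often it must be called.

Gilks et al. (2023) designed *Wavelet Monte Carlo* (WMC) for this situation, and measured its efficiency by counting such calls. WMC expands the difference between the target and an initial density in wavelets. The coefficients are integrals, which they propose to replace by unbiased estimates. The number of coefficients grows exponentially with the dimension $d$. Their paper closes by pointing to graphical models as a way to avoid this growth, and leaves open how to exploit them.

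In fixed dimension, the evaluation cost of sampling smooth densities has been studied by Achddou et al. (2019), Marteau-Ferey et al. (2021) and Holzmüller and Bach (2025). At fixed smoothness, their bounds suffer from the curse of dimensionality. For graphical models there are perfect samplers of nearly linear cost (Häggström and Steif 2000; Huber 2017; Feng et al. 2018; Anand and Jerrum 2022), but these guarantees require weak interactions or decay of correlations. Restricting each variable to a finite random set of values gives Markov chains or estimators rather than exact draws (Neal et al. 2004; Kuntz et al. 2022). The best general bound for exact sampling that we know is elementary: interpolate every potential to within $1/d$, then use rejection. For sparse models with cliques of size $k$ and smoothness $s$, this takes order $d^{1+k/s}$ evaluations.

Here we show that the worst-case order for such models is $d^{1+k/(4s+k)}$, once strong interactions are allowed. This is subquadratic at every positive smoothness. If the routine evaluates only one potential at a time, the order is $d^{1+k/(2s+k)}$. Exact samplers attain both orders, and approximate samplers cannot improve on them.

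Our sampler is not a variant of the WMC jump process. It keeps two ideas from WMC: expanding the discrepancy from an initial approximation in a multiresolution basis, and estimating the coefficients without bias. We add two tools. The first turns unbiased estimates of a log-probability vector into an exact sample, at a cost independent of the number of states. The second estimates about $d$ coefficients, each from about $\sqrt d$ points, with only $O(d)$ density evaluations in all.

In Sect. 2 we state the result and recall the theory we need. Sections 3 and 4 develop the two tools, and Sect. 5 combines them. Section 6 proves the lower bounds, Sect. 7 treats running time, and Sect. 8 concludes.

## 2 Setting and background

### 2.1 Targets and costs

Fix integers $k\ge2$, $\Delta\ge1$ and real numbers $s,R>0$. Put $\rho=\lceil s\rceil-1$. Let $\|u\|_s$ be the least number that bounds all partial derivatives of $u$ of orders $0,\dots,\rho$, and also the $(s-\rho)$-Hölder constants of those of order $\rho$. We consider unnormalised targets

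$$
g(x)=\exp\sum_{c\in\mathcal C}u_c(x_c),\qquad x\in[0,1]^d,\quad d\ge2,
$$

under the following conditions.

(i) Each *clique* $c\in\mathcal C$ is a nonempty subset of $\{1,\dots,d\}$ with $|c|\le k$.

(ii) Each coordinate belongs to at most $\Delta$ cliques.

(iii) Each *potential* satisfies $\|u_c\|_s\le R$.

The *interaction graph* joins coordinates that share a clique.

A sampler is a randomised adaptive algorithm that knows $\mathcal C$, $s$ and $R$, and uses exact real arithmetic. It learns about the target through one of two kinds of call. A *density call* returns $g(x)$ at a chosen $x$. A *clique call* returns $u_c(x_c)$ for a chosen $c$ and $x_c$. The *cost* is the expected number of calls, maximised over potentials satisfying (iii). Unless otherwise stated, $C$ denotes a constant depending only on $k,\Delta,s,R$, which may change between occurrences.

**Theorem 1** *Assume (i)–(iii). Let*

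$$
\alpha=\frac{k}{4s+k}\ \text{ for density calls},\qquad
\alpha=\frac{k}{2s+k}\ \text{ for clique calls}.
$$

*(a) For every $\mathcal C$ there is a sampler of cost at most $Cd^{1+\alpha}$ whose output has density exactly $g/\int g$.*

*(b) Suppose that $\Delta\ge5$, $R\ge R_0(k,s)$ and $d\ge d_0(k,s)$. There is a family $\mathcal C$ for which every sampler with total variation error at most $1/4$ on all targets has cost at least $C^{-1}d^{1+\alpha}$.*

*(c) Suppose that a tree decomposition of the interaction graph, of width at most $w$, is given. For each $\eta>0$ there is an exact sampler of cost $O(d^{1+\alpha+\eta})$ whose expected running time is polynomial in $d$. The constants and the degree of the polynomial depend also on $w$ and $\eta$.*

In (c), arithmetic operations, exponentials, logarithms and uniform variates take unit time. Table 1 illustrates the orders for pairwise models.

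**Table 1** Evaluations per exact sample when $k=2$

| $s$ | Interpolation and rejection | Optimal, clique calls | Optimal, density calls |
|---|---|---|---|
| $1/2$ | $d^5$ | $d^{5/3}$ | $d^{3/2}$ |
| $1$ | $d^3$ | $d^{3/2}$ | $d^{4/3}$ |
| $2$ | $d^2$ | $d^{4/3}$ | $d^{6/5}$ |

For the upper bounds we add any missing singletons to $\mathcal C$, with zero potentials, and increase $\Delta$ by one. Then $K=|\mathcal C|$ satisfies $d\le K\le\Delta d$. Each clique meets at most $\Lambda=k\Delta$ cliques, including itself.

### 2.2 Multiresolution approximation

For $i\le k$, divide $[0,1]^i$ into $m^i$ equal cubes. Consider the functions that are, on each cube, polynomials of degree at most $\rho$ in each variable. They form a space of dimension $n_i=((\rho+1)m)^i$. For dyadic $m$, these are the multiwavelet approximation spaces of Alpert (1993).

Let $I$ denote interpolation in this space at a fixed pattern of tensor-product nodes inside each cube. Rescaling to the unit cube and applying Taylor's theorem gives

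$$
\|Iv\|_\infty\le C\|v\|_\infty,\qquad
\|v-Iv\|_\infty\le C\|v\|_s\,m^{-s}. \tag{1}
$$

Let $b_1,\dots,b_{n_i}$ be the tensor-product Bernstein polynomials on the cubes, normalised to be probability densities. Each is a product of rescaled Beta densities. By equivalence of norms on a single cube, every $v$ in the space has an expansion

$$
v=\frac1{n_i}\sum_{j=1}^{n_i}w_jb_j,\qquad |w_j|\le C\|v\|_\infty. \tag{2}
$$

### 2.3 The cluster expansion

A *polymer* is a nonempty family $\gamma\subseteq\mathcal C$ that is connected, where intersecting cliques count as adjacent. Two polymers are *compatible* if no clique of one meets a clique of the other. A *cluster* is a sequence $\Gamma=(\gamma_1,\dots,\gamma_j)$ of polymers, with repetitions allowed, whose incompatibility graph is connected. Its size is $l=l(\Gamma)=\sum_i|\gamma_i|$. Its Ursell coefficient $\varphi(\Gamma)$ is $1/j!$ times the sum of $(-1)^{\#\text{edges}}$ over the connected spanning subgraphs of that graph.

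We use the criterion of Kotecký and Preiss (1986), in the form given by Friedli and Velenik (2017, Proposition 5.3 and Theorem 5.4). Given weights $a(\gamma)$, let $\Xi$ be the sum of $\prod a(\gamma)$ over all sets of pairwise compatible polymers. Suppose that, for every $\gamma$,

$$
\sum_{\gamma'\text{ incompatible with }\gamma}|a(\gamma')|\,e^{|\gamma'|}\le|\gamma|.
$$

Then $\log\Xi=\sum_\Gamma\varphi(\Gamma)\prod_i a(\gamma_i)$. Moreover, the absolute values of the terms in which a given polymer $\gamma$ occurs sum to at most $|a(\gamma)|e^{|\gamma|}$.

**Lemma 1** *Let $\kappa_0=1/(2e\Lambda^3)$, and write $\Gamma\ni c$ if some polymer of $\Gamma$ contains $c$. Then, for every clique $c$,*

$$
\sum_{\Gamma\ni c}|\varphi(\Gamma)|\,\kappa_0^{l(\Gamma)}\le1. \tag{3}
$$

*If $|f_c|\le\kappa_0$ for all $c$, and $Z,Z^{(1)},Z^{(2)},\dots$ are independent and uniform on $[0,1]^d$, then*

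$$
\log E\prod_c\bigl(1+f_c(Z_c)\bigr)
=\sum_\Gamma\varphi(\Gamma)\,E\prod_i\prod_{c\in\gamma_i}f_c(Z^{(i)}_c). \tag{4}
$$

*Proof* A polymer of size $j$ containing $c$ is the range of a walk of fewer than $2j$ steps from $c$. There are therefore at most $\Lambda^{2j}$ of them, and $\sum_{\gamma\ni c}(e\kappa_0)^{|\gamma|}\le1/\Lambda$. A polymer incompatible with $\gamma$ contains one of at most $\Lambda|\gamma|$ cliques. So the criterion holds whenever $|a(\gamma)|\le\kappa_0^{|\gamma|}$.

The choice $a(\gamma)=\kappa_0^{|\gamma|}$ gives (3). For (4), expand the product on the left and factorise each term over its connected components. The expectation is then $\Xi$ with $a(\gamma)=E\prod_{c\in\gamma}f_c(Z_c)$. ∎

## 3 Exact sampling from unbiased estimates

Let $\Sigma$ be a finite set, and give $\mathbb R^\Sigma$ the maximum norm. For $H\in\mathbb R^\Sigma$, define the probability vector $G(H)$ by

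$$
G_\sigma(H)=e^{H(\sigma)}\Big/\sum_{\sigma'}e^{H(\sigma')},
$$

and write $\langle\cdot\rangle_H$ for averages under it. We wish to sample from $G(H)$ when

$$
H=H_0+EY_1+EY_2,\qquad \|Y_i\|\le B_i,\quad B_i\ge1. \tag{5}
$$

Here $H_0$, $B_1$ and $B_2$ are known, and the random vectors $Y_1,Y_2$ can be simulated.

For $0<h\le1$, put $\theta_i=h/B_i^2$ and

$$
S_h=H_0+\sum_{i=1}^2\theta_i\sum_{j=1}^{N_i}Y_{ij},\qquad N_i\sim\text{Poisson}(1/\theta_i),
$$

where the $Y_{ij}$ are copies of $Y_i$ and all variables are independent. Then $ES_h=H$, and each coordinate of $S_h$ has variance at most $2h$. Since $G$ is nonlinear, sampling from $G(S_h)$ is biased. We remove the bias by extrapolating to $h=0$.

For a pair of vectors $y=(y_1,y_2)$ and a smooth function $f$, define

$$
\mathcal L_{h,y}f(S)=\sum_{i=1}^2B_i^{-2}\int_0^1t\,(\partial_{y_i}^2f)(S+t\theta_iy_i)\,dt,
$$

where $\partial_{y_i}$ is the directional derivative. The derivative of this expression in $h$ is

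$$
\dot{\mathcal L}_{h,y}f(S)=\sum_{i=1}^2B_i^{-4}\int_0^1t^2\,(\partial_{y_i}^3f)(S+t\theta_iy_i)\,dt.
$$

### 3.1 The extrapolation algorithm

Let $h_0\in(0,1)$ be an absolute constant, to be chosen below.

**Step e0:** Sample $h$ with density $2h/h_0^2$ on $(0,h_0)$.

**Step e1:** Simulate $S_h$. Independently, simulate two independent copies $Y,Y'$ of the pair $(Y_1,Y_2)$.

**Step e2:** Return a sample from

$$
\widehat G=\Bigl[G-h\,\mathcal L_{h,Y}G+\frac{h_0^2-h^2}{2}\bigl(\mathcal L_{h,Y'}\mathcal L_{h,Y}+\dot{\mathcal L}_{h,Y}\bigr)G\Bigr](S_h). \tag{6}
$$

### 3.2 Proof of principle

**Lemma 2** *For a suitable $h_0$, the vector $\widehat G$ is always a probability vector and $E\widehat G=G(H)$. The algorithm is therefore exact, and $EN_i=2B_i^2/h_0$. Step e2 can be carried out with an expected $O(1)$ independent draws from $G(S_h)$, together with the values of $Y,Y'$ at those draws.*

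*Proof* The coordinates of $G$ sum to one, so those of its derivatives sum to zero. Hence the coordinates of $\widehat G$ sum to one.

For positivity we use the identities

$$
\partial_yG_\sigma=\bigl(y(\sigma)-\langle y\rangle\bigr)G_\sigma,\qquad
\partial_y\langle y'\rangle=\langle yy'\rangle-\langle y\rangle\langle y'\rangle,
$$

$$
G_\sigma(S+z)=G_\sigma(S)\,e^{z(\sigma)}\langle e^{-z}\rangle_{S+z}.
$$

Apply any of the three operators in (6) to $G_\sigma$ at $S$, and divide by $G_\sigma(S)$. By these identities, the result is an integral over $[0,1]$ or $[0,1]^2$ of a bounded number of products. The factors are values at $\sigma$ and averages under a law $G(S+z)$ with $\|z\|\le2$. Each occurrence of $Y_i$ or $Y_i'$ is accompanied by a factor of at most $1/B_i$.

Replace the integration variables by uniform variates, and replace each average by the value at its own independent draw from $G(S+z)$. This gives an unbiased estimate bounded by an absolute constant $A\ge1$. With $h_0=1/(2A)$, we obtain an unbiased estimate of $\widehat G_\sigma/G_\sigma(S_h)$ that lies in $[0,2]$. In particular, $\widehat G\ge0$.

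To perform Step e2, propose $\sigma$ from $G(S_h)$ and accept it with probability half this estimate, repeating until acceptance. Each trial succeeds with probability $1/2$. Draws from $G(S_h+z)$ are obtained by rejection from $G(S_h)$, with acceptance probability at least $e^{-4}$.

It remains to prove unbiasedness. Let $f$ be smooth, with $f$ and its derivatives bounded. Consider $Ef(S)$, where $S$ contains a Poisson sum $\theta\sum_{j\le N}Y_j$ with $EN=1/\theta$. Write the expectation as a series over $N$ and differentiate in $\theta$. The Poisson weights and the argument of $f$ contribute, respectively,

$$
-\theta^{-2}E\bigl[f(S+\theta Y)-f(S)\bigr]
\qquad\text{and}\qquad
\theta^{-1}E(\partial_Yf)(S+\theta Y),
$$

where $Y$ is a further independent copy. By integration by parts, their sum is $E\int_0^1t(\partial_Y^2f)(S+t\theta Y)\,dt$. Applying this to both sums in $S_h$ gives

$$
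\frac{d}{dh}Ef(S_h)=E\,\mathcal L_{h,Y}f(S_h).
$$

Thus $M(h)=EG(S_h)$ satisfies

$$
M'=E\,\mathcal L_{h,Y}G(S_h),\qquad
M''=E\bigl(\mathcal L_{h,Y'}\mathcal L_{h,Y}+\dot{\mathcal L}_{h,Y}\bigr)G(S_h).
$$

Both derivatives are bounded, and $M(0+)=G(H)$ because $S_h\to H$ in probability. Finally,

$$
E\widehat G=\int_0^{h_0}\frac{2h}{h_0^2}\Bigl(M-hM'+\frac{h_0^2-h^2}{2}M''\Bigr)dh
=-\Bigl[\Bigl(1-\frac{h^2}{h_0^2}\Bigr)(M-hM')\Bigr]_{0+}^{h_0}=G(H).
$$

The formula for $EN_i$ follows from $E(1/h)=2/h_0$. ∎

### 3.3 Remarks

Lemma 2 is a form of Bernoulli factory (Nacu and Peres 2005). Dughmi et al. (2021) sample exponential weights exactly from a separate coin for each state, at a cost polynomial in the number of states. Here each draw is a whole vector, and the number of draws does not depend on $|\Sigma|$. The Poisson sums and the random level of accuracy follow Beskos et al. (2006) and Rhee and Glynn (2015). The usual difficulty with such debiasing is to preserve nonnegativity (Jacob and Thiery 2015).

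The algorithm needs only the *sum* of the $Y_{1j}$, and not its terms. The next section exploits this.

## 4 Pooling density evaluations

With density calls, the individual potentials are not identifiable. We therefore use the canonical potentials of the Hammersley–Clifford theorem (Besag 1974):

$$
u_a^*(x_a)=\sum_{b\subseteq a}(-1)^{|a\setminus b|}\log g(x_b,0),\qquad a\ne\emptyset. \tag{7}
$$

Here $(x_b,0)$ has zeros outside $b$. Möbius inversion gives $\log g=\log g(0)+\sum_au_a^*$. Only potentials whose clique contains $a$ contribute to (7). Thus $u_a^*=0$ unless $a$ lies in a clique, and $\|u_a^*\|_s\le2^k\Delta R$.

Whenever density calls are used, we replace $\mathcal C$ by the family of nonempty subsets of its members, and the potentials by (7). We enlarge $\Delta$, $\Lambda$ and $R$ accordingly and drop the asterisk. The interaction graph is unchanged, and one value of a potential costs at most $2^k$ calls. Sums of values are much cheaper than this suggests.

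**Lemma 3** *Suppose that each clique $c$ is given a list of at most $M$ points $x_{cj}\in[0,1]^c$. All $K$ sums $\sum_ju_c(x_{cj})$ can be computed with at most $C(d+M\sqrt d)$ density calls.*

*Proof* Colour the cliques so that those of one colour have the same size, and no clique meets two of them. A greedy colouring needs at most $C$ colours, so we may treat each colour separately.

Let $F$ be a set of cliques of one colour and of size $i$, with a point $x_c$ chosen for each. For $b\subseteq\{1,\dots,i\}$, form the point that agrees with $x_c$ in the positions $b$ of every $c\in F$, and is zero elsewhere. No clique meets two members of $F$, so their effects on $\log g-\log g(0)$ add. The alternating sum over $b$ therefore gives $\sum_{c\in F}u_c(x_c)$, using $2^i$ calls. We call this a *pooled value*.

Choose a prime $p=O(\sqrt d)$ with $p^2\ge K$, and place the cliques of this colour at distinct points of the plane $\mathbb F_p^2$. Suppose first that $M\le p$, and index the lists by $j\in\mathbb F_p$. Missing entries are omitted from the sums below.

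For each nonvertical line $\ell$, of slope $j$, obtain the pooled value

$$
A_\ell=\sum_{c\in\ell}u_c(x_{cj}).
$$

For each clique $c$, obtain the pooled value

$$
D_c=\sum_{c'}u_{c'}(x_{c',j(c,c')}).
$$

Here $c'$ ranges over the cliques off the vertical line through $c$, and $j(c,c')$ is the slope of the line joining $c$ to $c'$. Each such $c'$ lies on exactly one nonvertical line through $c$. Hence

$$
\sum_ju_c(x_{cj})=\sum_{\ell\ni c}A_\ell-D_c.
$$

This uses at most $2p^2$ pooled values. Longer lists take $\lceil M/p\rceil$ rounds. ∎

The incidence structure is that of codes with many disjoint recovery sets, as used for private information retrieval by Fazeli et al. (2015). We apply it in transposed form.

## 5 Sampling a graphical model

We first sample the cell of a coarse grid, and then a point within that cell. Inside a cell the interactions are weak, so the cell's log-probability has a cluster expansion. Such expansions are familiar in coarse-graining (Katsoulakis et al. 2007). As in optimal randomised integration (Novak 1988), we use an interpolant as a control variate. As in the estimation of integral functionals (Birgé and Massart 1995), we treat the linear term separately from the quadratic remainder.

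### 5.1 Estimating the cell probabilities

Let $\Sigma=\{0,\dots,q-1\}^d$. The cell $\sigma\in\Sigma$ consists of the points $(\sigma+z)/q$ with $z\in[0,1]^d$. Put

$$
u_c^\sigma(z)=u_c\bigl((\sigma_c+z)/q\bigr),\qquad z\in[0,1]^c.
$$

For each $c$ there are at most $q^k$ such functions. Each has Hölder norm at most $R$ and oscillation at most $\omega=kRq^{-\min(s,1)}$.

For $m$ larger than a constant, (1) allows us to define

$$
\tilde u_c^\sigma=\log I(e^{u_c^\sigma}),\qquad
r_c^\sigma=u_c^\sigma-\tilde u_c^\sigma,
$$

and gives $|r_c^\sigma|\le\varepsilon$ with $\varepsilon=Cm^{-s}$.

Fix a constant $\kappa\in(0,\kappa_0]$. The choice $\kappa=\kappa_0$ will do until Sect. 7. We take $q\ge q_0$ and $m\ge m_0$, where the constants $q_0,m_0$ ensure that

$$
\beta:=4(\omega+\varepsilon)/\kappa\le1/2.
$$

The constants below do not depend on $q$ or $m$. For $0\le t\le1$, let

$$
f_{c,t}^\sigma=\exp\{\tilde u_c^\sigma+t\,r_c^\sigma-u_c^\sigma(0)\}-1.
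$$

Then

$$
|f^\sigma_{c,t}|\le\beta\kappa/2\le\kappa/4,\qquad
|\partial_tf^\sigma_{c,t}|\le2\varepsilon,\qquad
|\partial_t^2f^\sigma_{c,t}|\le2\varepsilon^2. \tag{8}
$$

The target gives cell $\sigma$ the probability $G_\sigma(H)$, where

$$
H(\sigma)=\sum_cu_c^\sigma(0)+\log E\prod_c\bigl(1+f_{c,1}^\sigma(Z_c)\bigr).
$$

**Lemma 4** *Once the interpolants and the values $u_c^\sigma(0)$ are known, $H$ has a representation (5) with*

$$
B_1=1+Cd\varepsilon,\qquad B_2=1+Cd\varepsilon^2.
$$

*The first estimate has the form*

$$
Y_1(\sigma)=K\,w_{cj}(\sigma)\,r_c^\sigma(z), \tag{9}
$$

*where $c$ is uniform on $\mathcal C$, $j$ is uniform on $\{1,\dots,n_{|c|}\}$, $z$ has density $b_j$, and the functions $w_{cj}$ are known. A draw of either entire vector $Y_1$ or $Y_2$ needs an expected $O(q^k)$ values of potentials.*

*Proof* Select a cluster $\Gamma$ of size $l$ with probability $|\varphi(\Gamma)|(\kappa/2)^l/K$. By (3), these probabilities sum to at most one. Draw independent uniform $Z^{(i)}$ and put

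$$
P_\sigma(t)=K\operatorname{sign}\varphi(\Gamma)\prod_i\prod_{c\in\gamma_i}\frac2\kappa f_{c,t}^\sigma(Z_c^{(i)}).
$$

With the remaining probability, put $P=0$ and $l=0$. Since $l2^{-l}\le1$, (3) gives $El\le1$. By (4),

$$
H(\sigma)=\sum_cu_c^\sigma(0)+EP_\sigma(1). \tag{10}
$$

By (8),

$$
|P_\sigma(t)|\le K\beta^l,\qquad
|P_\sigma''(t)|\le CK\varepsilon^2l^22^{-l}\le CK\varepsilon^2. \tag{11}
$$

Let $l_0$ be the least integer with $K\beta^{l_0}\le1$, and call a cluster *short* if $l\le l_0$. Define the known vector

$$
H_0(\sigma)=\sum_cu_c^\sigma(0)+E\bigl[P_\sigma(0);\,l\le l_0\bigr].
$$

At $t=0$ we have $\partial_tf_{c,t}^\sigma=r_c^\sigma(1+f_{c,0}^\sigma)$. The product rule therefore gives

$$
E\bigl[P_\sigma'(0);\,l\le l_0\bigr]=\sum_c\int r_c^\sigma(z)\,\Phi_c^\sigma(z)\,dz, \tag{12}
$$

with the known functions

$$
\Phi_c^\sigma(z)=\sum_{\Gamma\text{ short}}\varphi(\Gamma)\sum_{i:\,c\in\gamma_i}
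\bigl(1+f_{c,0}^\sigma(z)\bigr)\,
E\Biggl[\prod_{(i',c')\ne(i,c)}f_{c',0}^\sigma(Z_{c'}^{(i')})\ \Bigg|\ Z_c^{(i)}=z\Biggr].
$$

We claim that

$$
\|\Phi_c^\sigma\|_\infty\le C,\qquad
\|\Phi_c^\sigma-I\Phi_c^\sigma\|_\infty\le C\varepsilon. \tag{13}
$$

Take one term and freeze all the uniform variables other than $z$. At most $\Lambda$ of its $l$ factors depend on $z$. Their product is within $C\varepsilon$ of the same product at $t=1$, whose Hölder norm is at most $C$. Each remaining factor is bounded by $\kappa/4$. By (1), the product of all the factors is at most $C(\kappa/4)^l$ in absolute value, and its interpolation error is at most $C\varepsilon(\kappa/4)^l$. Averaging over the frozen variables and summing with (3) proves (13).

Let $w_{cj}(\sigma)$ be the coefficients of $I\Phi_c^\sigma$ in (2), and define $Y_1$ by (9). Then

$$
EY_1(\sigma)=\sum_c\int r_c^\sigma\,I\Phi_c^\sigma,\qquad \|Y_1\|\le CK\varepsilon.
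$$

With $c$ uniform on $\mathcal C$ and $z$ uniform on $[0,1]^c$, define

$$
Y_2(\sigma)=P_\sigma(1)-\mathbb 1[l\le l_0]\bigl(P_\sigma(0)+P_\sigma'(0)\bigr)
+K\,r_c^\sigma(z)\,(\Phi_c^\sigma-I\Phi_c^\sigma)(z).
$$

Equations (10) and (12) give $H=H_0+EY_1+EY_2$. The terms involving $P$ total at most $CK\varepsilon^2$ in absolute value for a short cluster, and at most $1$ otherwise, by (11). The last term is bounded by $CK\varepsilon^2$, by (13).

The same random choices are used for every $\sigma$, and $u_c^\sigma(z)$ depends on $\sigma$ only through $\sigma_c$. So $q^k$ values of potentials determine $Y_1$, and $q^k(l+1)$ values determine $Y_2$. ∎

### 5.2 Sampling within a cell

The next step is coupling from the past (Propp and Wilson 1996) in the high-noise regime of Häggström and Steif (2000).

**Lemma 5** *An exact sample from the target conditioned on a given cell can be drawn with $O(d\log d)$ expected calls of either kind.*

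*Proof* Consider the Metropolis chain that chooses a coordinate uniformly and proposes a uniform value for it within the cell. It accepts the proposal $x'$ if a uniform variate $U$ is at most $g(x')/g(x)$. This ratio is at least $1-\Delta\omega$. Call a step *sure* if $U\le1-\Delta\omega$.

Generate the random inputs backwards from time $0$, and track a set $A$, initially $\{1,\dots,d\}$. A step at a coordinate outside $A$ leaves $A$ unchanged. A sure step at $i\in A$ removes $i$. Any other step at $i\in A$ adds its neighbours, of which there are at most $\Lambda$. The state at time $0$ depends on the earlier state only through the coordinates in $A$.

Since $\Delta\omega(1+\Lambda)\le1/2$, each step multiplies $E|A|$ by at most $1-1/(2d)$. So $A$ becomes empty after an expected $O(d\log d)$ steps. Run the chain forwards from that time, starting anywhere in the cell. The result agrees with that of a stationary chain started at any earlier time, and therefore has the stationary law. Each step needs $O(1)$ calls. ∎

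### 5.3 The algorithm

**Step g0:** Compute the interpolants $\tilde u_c^\sigma$ and the values $u_c^\sigma(0)$.

**Step g1:** Sample a cell $\sigma$ by Steps e0–e2, using the estimates of Lemma 4. With density calls, compute the sum of the copies of $Y_1$ by Lemma 3.

**Step g2:** Return a point sampled within that cell by Lemma 5.

Step g0 is deterministic. It can be shared between runs without affecting their independence.

### 5.4 Proof of Theorem 1(a)

Exactness follows from Lemmas 2, 4 and 5. Step g0 needs $O(q^kdm^k)$ calls.

With clique calls, we evaluate every copy of $Y_1$ and $Y_2$ separately. The total cost is at most

$$
Cq^k\bigl(dm^k+d^2\varepsilon^2\bigr)+Cd\log d. \tag{14}
$$

Taking $q=q_0$ and $m\asymp d^{1/(2s+k)}$ gives the stated order.

With density calls, group the copies of $Y_1$ in $S_h$ by their pair $(c,j)$. By (9), it suffices to know, for each group and each value of $\sigma_c$, the unweighted sum of $u_c((\sigma_c+z)/q)$ over the points $z$ in the group. We apply Lemma 3 once for each clique size $i$, each index $j\le n_i$ and each value in $\{0,\dots,q-1\}^i$.

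Given $h$, the list lengths are Poisson with mean $\lambda/n_i$, where $\lambda=B_1^2/(hK)$. By Jensen's inequality for the exponential function, the expected maximum of at most $K$ such lengths is at most $2\lambda/n_i+\log K$. The expected number of calls is therefore at most

$$
Cq^k\sum_{i\le k}n_i\Bigl(d+\sqrt d\,\bigl(\lambda/n_i+\log K\bigr)\Bigr)
\le Cq^k\bigl(dm^k+\lambda\sqrt d\bigr).
$$

Also $E\lambda\le C(1+d\varepsilon^2)$. The copies of $Y_2$, and the pairs $Y,Y'$, are evaluated separately. The total cost is at most

$$
Cq^k\bigl(dm^k+d^{3/2}\varepsilon^2+d^2\varepsilon^4\bigr)+Cd\log d. \tag{15}
$$

Now $d^{3/2}\varepsilon^2\le d+d^2\varepsilon^4$. Taking $q=q_0$ and $m\asymp d^{1/(4s+k)}$ completes the proof. ∎

## 6 Lower bounds

We construct a target with two phases, whose balance is decided by many small perturbations. One sample reveals which phase is favoured, whereas a small number of calls cannot.

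### 6.1 A target with two phases

Let $L$ be the largest odd square not exceeding $d/k$, and take a square grid with $L$ sites. Give each site $v$ its own block $x_v$ of $k$ coordinates, and call the first of them $y_v$. The cliques are the blocks, and the pairs of first coordinates of neighbouring sites. Each coordinate lies in at most five cliques. Any unused coordinates are uniform.

Let $J=[0.55,1]$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $J$. Give each grid edge the potential $\log(1+b\,\Theta(y_v,y_{v'}))$, where $b>0$ is a constant and

$$
\Theta(y,y')=\chi(y)\chi(y')+\chi(1-y)\chi(1-y').
$$

The block potentials $u_v$ will vanish unless $y_v\in J$. Put

$$
\mathcal U=\{v:y_v\in J\},\qquad
\tau_v=|J|^{-1}\int(e^{u_v}-1),\qquad
W=\prod_{v\in\mathcal U}(1+\tau_v).
$$

Let $\nu$ be the target law when all block potentials vanish. The edge potentials are constant in $y_v$ on $J$. Hence the law of $\mathcal U$ under the general target is its law under $\nu$, reweighted by $W$.

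The *verdict* of a sample is $+$ if $|\mathcal U|>L/2$, and $-$ otherwise.

**Lemma 6** *There is an absolute constant $b$ for which the following holds when $L$ is large. Let the block potentials be random, with the $\tau_v$ independent and*

$$
|\tau_v|\le1/2,\qquad E\tau_v^2\le4/L,\qquad E\tau_v=\pm\mu/L,
$$

*where $\mu\ge1$ and the sign is the same at every site. The verdict of an exact sample differs from this sign with overall probability at most $C/\mu$, where $C$ is absolute.*

*Proof* Following Edwards and Sokal (1988), extend $\nu$ by making each edge open with weight $b\Theta$ or closed with weight $1$. Given the open edges, the components are independent. Each component has all its $y_v$ above $1/2$, or all below, with equal probabilities. Given that they are above, the $y_v$ are independent with densities proportional to powers of $\chi$ on $(1/2,1]$. Each then lies in $J$ with probability at least $0.9$. The other case is symmetric.

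Given the states of all other edges, the odds that an edge is open equal $b$ times the mean of $\Theta$ when that edge is closed. These odds are at least $b(0.9)^2/2$. So the open edges dominate independent bond percolation with a parameter that tends to one as $b\to\infty$.

In supercritical percolation on the square lattice, a large box contains a component whose density is nearly the percolation probability, with probability tending to one (Grimmett 1999, Sect. 7.4). The percolation probability tends to one with the parameter. We can thus fix $b$ so that there is a component of at least $0.9L$ sites with probability at least $2/3$.

Let $A_+$ and $A_-$ be the events that such a component exists and lies above or below $1/2$, respectively. Then

$$
\nu(A_\pm)\ge1/3,\qquad
\nu\bigl(|\mathcal U|\mid A_+\bigr)\ge0.8L,\qquad
\nu\bigl(|\mathcal U|\mid A_-\bigr)\le0.1L.
$$

For the given sign, put $p_v=\nu(v\in\mathcal U\mid A_\pm)$. Jensen's inequality and the bound $\log(1+\tau)\ge\tau-\tau^2$ give

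$$
\log\nu(W)\ge-\log3+\sum_vp_v\tau_v-\sum_v\tau_v^2.
$$

The first sum has mean at least $\pm\mu/2+0.3\mu$ and variance at most $4$. The second has mean at most $4$. Outside an event of probability $C/\mu$, therefore,

$$
\nu(W)\ge\tfrac13\exp(\pm\mu/2+0.2\mu).
$$

On the other hand, $EW\le\exp(\pm\mu|\mathcal U|/L)$ for each fixed $\mathcal U$, so

$$
E\,\nu(W;\text{ wrong verdict})\le\exp(\pm\mu/2).
$$

The probability of a wrong verdict is thus at most $C/\mu+3e^{-0.2\mu}$. ∎

### 6.2 Linear measurements of a scale

A density call gives one linear measurement of all the perturbations together. We need to know that few such measurements say little about their common scale. For Gaussian perturbations this is a familiar consequence of rotation invariance. Condition (iii) requires bounded perturbations, which need a separate argument.

**Lemma 7** *Let $\zeta\in\mathbb R^N$ have independent coordinates with density proportional to $(1-z^2)^a$ on $(-1,1)$, where $a\ge5$. Suppose that a randomised test makes at most $Q<N$ adaptive linear measurements of $\lambda\zeta$, and accepts with probability $\pi(\lambda)$. Then, for $\lambda\ge1$,*

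$$
|\pi'(\lambda)|\le(3Q+CN/a)^{1/2},
$$

*where $C$ is absolute.*

*Proof* Rescaling the measurements reduces the claim to $\lambda=1$. We may fix the internal randomness of the test, and assume that it makes exactly $Q$ measurements in orthonormal directions.

Write the density of $\zeta$ as $e^{-V}$, where $V(\zeta)=\sum_iv(\zeta_i)$. Let $\mathcal T$ be the transcript. Conditioning on one measurement at a time shows that, given $\mathcal T$, the vector $\zeta$ has density proportional to $e^{-V}$ on the affine space of consistent vectors. This space has dimension $N-Q$.

The score for $\lambda$ at $1$ is $F=\zeta\cdot\nabla V-N$, so

$$
|\pi'(1)|^2\le E\bigl(E[F\mid\mathcal T]^2\bigr).
$$

Put $\bar\zeta=E[\zeta\mid\mathcal T]$, $D=\zeta-\bar\zeta$ and $F_1=D\cdot\nabla V-(N-Q)$. The vector field $D$ is tangent to the affine space and has divergence $N-Q$ there. Integration by parts gives

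$$
E[F_1\Psi\mid\mathcal T]=E[D\cdot\nabla\Psi\mid\mathcal T],\qquad\Psi\in\{1,F,F_1\},
$$

with $\bar\zeta$ held fixed in the gradient. There are no boundary terms, because $\Psi e^{-V}$ extends by zero to a continuously differentiable function.

Taking $\Psi=1$ gives $E[F_1\mid\mathcal T]=0$, and hence $E[D\cdot\nabla V]=N-Q$. Write $V''$ for the Hessian. The other two choices of $\Psi$, and the case $Q=0$, give

$$
EF_1F=N-Q+E\,D^\top V''\zeta,\qquad
EF_1^2=N-Q+E\,D^\top V''D,\qquad
EF^2=N+E\,\zeta^\top V''\zeta.
$$

It follows that

$$
E\bigl(E[F\mid\mathcal T]^2\bigr)\le E(F-F_1)^2=Q+E\sum_iv''(\zeta_i)\,\bar\zeta_i^2. \tag{16}
$$

Now $0\le v''(z)-2a\le6az^2/(1-z^2)^2$. Beta integrals give

$$
E\zeta_i^2=\frac1{2a+3},\qquad
E\zeta_i^4\le3(E\zeta_i^2)^2,\qquad
E\bigl(v''(\zeta_i)-2a\bigr)^2\le C. \tag{17}
$$

Since $E\bar\zeta_i^4\le E\zeta_i^4$, the Cauchy–Schwarz inequality bounds the last term of (16) by $2aE|\bar\zeta|^2+CN/a$.

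Also $E|\nabla V|^2=NEv''(\zeta_1)\le N(2a+C)$. Applying Cauchy–Schwarz to $E[D\cdot\nabla V]=N-Q$ gives

$$
E|D|^2\ge\frac{N-2Q}{2a+C}.
$$

Therefore $2aE|\bar\zeta|^2=2a(E|\zeta|^2-E|D|^2)\le2Q+CN/a$. Substitution in (16) completes the proof. ∎

### 6.3 Proof of Theorem 1(b)

Divide $[3/4,1]^k$ into $n=m^k$ equal cubes, and put $N=Ln$. Let $\psi$ be a nonzero smooth function with compact support in $(0,1)^k$. Let $\psi_1,\dots,\psi_n$ be its copies on the small cubes, with unchanged height. Fix also a nonzero smooth $\psi_0\ge0$ supported in $(0.55,0.75)^k$. Take

$$
u_v=\delta\sum_{j=1}^n\xi_{vj}\psi_j-\delta_0\psi_0.
$$

If $|\xi_{vj}|\le2$, $0\le\delta\le m^{-s}$ and $0\le\delta_0\le1$, then all block and edge potentials have norm at most a constant $R_0(k,s)$. The supports are disjoint, so

$$
\tau_v=\frac1n\sum_jT(\delta\xi_{vj})-\frac1{|J|}\int\bigl(1-e^{-\delta_0\psi_0}\bigr),
\qquad
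T(z)=\frac{4^{-k}}{|J|}\int(e^{z\psi}-1).
$$

For each kind of call we give two priors, labelled $+$ and $-$, under which the $\xi_{vj}$ are independent and identically distributed. In each case $T(\delta\xi_{vj})$ is nonnegative and tends to zero uniformly as $L\to\infty$. We can therefore choose a common $\delta_0\to0$ so that the two means of $\tau_v$ are opposite. Write them as $\pm\mu/L$.

Fix an absolute constant $t\ge2$ such that the error in Lemma 6 is at most $1/20$ whenever $\mu\ge t/2$.

*Density calls.* Choose $\int\psi=0$. Then $T\ge0$, and there is a $T_2>0$ such that $T(z)\sim T_2z^2$ and $zT'(z)\sim2T_2z^2$ as $z\to0$.

Take $\zeta$ as in Lemma 7, with $a$ fixed so that $t^2C/a\le0.04$ for the constant of that lemma. Use $\xi=\zeta$ under the $-$ prior and $\xi=(1+t/\sqrt N)\zeta$ under the $+$ prior. Define $\delta$ by

$$
T_2\,\delta^2E\zeta_1^2=\sqrt{n/L}.
$$

Then $\delta\le m^{-s}$ if $m$ is the integer part of a sufficiently small multiple of $L^{1/(4s+k)}$. The two means of $\tau_v$ differ by

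$$
(1+o(1))\,\frac{2t}{\sqrt N}\sqrt{\frac nL}=(1+o(1))\,\frac{2t}{L},
$$

so $\mu\to t$. By (17), $\operatorname{Var}\tau_v\le(3+o(1))/L$.

The logarithm of each density value is a known affine function of $\xi$. By Lemma 7, a test with $Q<N$ calls has acceptance probabilities under the two priors that differ by at most

$$
(3t^2Q/N+0.04)^{1/2}. \tag{18}
$$

*Clique calls.* Choose $\psi\ge0$, let $\xi_{vj}$ be Bernoulli with mean $1/2\pm t/\sqrt N$, and define $\delta$ by $T(\delta)=\sqrt{n/L}$. Since $T'(0)>0$, we have $\delta\le m^{-s}$ if $m$ is the integer part of a sufficiently small multiple of $L^{1/(2s+k)}$. Here $\mu=t$ and $\operatorname{Var}\tau_v\le1/(4L)$.

Each call reveals at most one $\xi_{vj}$. By the chain rule for relative entropy and Pinsker's inequality, a test with $Q$ calls has acceptance probabilities that differ by at most

$$
Ct\sqrt{Q/N}. \tag{19}
$$

*Conclusion.* In both cases Lemma 6 applies for large $L$. Take a sampler of finite cost with total variation error at most $1/4$, and let $Q$ be twenty times its cost, rounded up. Run the sampler and report its verdict, stopping with an arbitrary verdict if it asks for more than $Q$ calls.

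Under either prior, this test errs with probability at most $1/20+1/4+1/20$. Its probabilities of reporting $+$ therefore differ by at least $0.3$. By (18) or (19), this forces $Q\ge N/C$. Finally, $N=Lm^k\asymp d^{1+\alpha}$. ∎

The argument for density calls applies to any linear functional of $\log g$. In particular, supplying wavelet coefficients of $\log g$ exactly, at one call each, would not reduce the order.

## 7 Practical considerations

The bounds above count calls only. Step e2 still requires sampling from a known discrete model with $q^d$ states, which may take exponential time. Bounded treewidth removes this obstacle.

*Proof of Theorem 1(c)* Keep the choices of $m$ in Sect. 5.4, and take $q=\max(q_0,\lceil d^{\eta/k}\rceil)$. The bound on the cost follows from (14) and (15). Now $\beta$ decreases as a power of $d$, so $l_0$ is bounded. We check the computations in turn.

*The known terms.* There are $O(d)$ short clusters, and each $f_{c,0}^\sigma$ is a piecewise polynomial. So $H_0$ and $\Phi_c^\sigma$ involve only integrals of piecewise polynomials in a bounded number of variables. Each integral depends on a bounded number of coordinates of $\sigma$. All of them can be tabulated exactly in polynomial time.

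*Selecting a cluster.* Order the cliques. Choose $c$ uniformly, and choose $l\ge1$ with probability $(\kappa/(2\kappa_0))^l$. Among the clusters of size $l$ whose least clique is $c$, choose $\Gamma$ with probability $|\varphi(\Gamma)|\kappa_0^l$. Any remaining probability gives $P=0$. This is valid by (3), and produces the law required in Lemma 4.

The clusters of size $l$ containing a given clique can be listed up to reordering, together with their coefficients, in time $e^{O(l)}$ (Helmuth et al. 2020). Choosing the constant $\kappa$ small enough makes the expected listing time bounded. Given $h,N_1,N_2$, Step e1 thus takes expected time at most $(1+N_1+N_2)$ times a polynomial in $d$.

*Sampling the cell.* Write $S_h=S'+S''$, where $S''$ collects the terms $P(1)$ from clusters that are not short. By (11), $\|S''\|\le\theta_2N_2$.

The vector $S'$ is a sum of functions, each depending only on the coordinates in a ball of bounded radius in the interaction graph. Enlarge every bag of the tree decomposition to its neighbourhood of that radius. Balls are connected and degrees are bounded, so this is again a tree decomposition of bounded width. Each term of $S'$ now lies in one bag. The junction-tree algorithm therefore samples $G(S')$ in polynomial time (Dawid 1992).

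Rejection from $G(S')$ gives a draw from $G(S_h)$ in at most $e^{2\theta_2N_2}$ expected trials. By Lemma 2, Step e2 needs an expected $O(1)$ such draws. Since $\theta_2\le1$, the Poisson generating function gives

$$
E\bigl[(1+N_1+N_2)\,e^{2\theta_2N_2}\bigm|h\bigr]\le C\,(B_1^2+B_2^2)/h.
$$

The expectation of the right-hand side is polynomial in $d$. Steps g0 and g2 also take expected polynomial time. ∎

## 8 Conclusions

Under conditions (i)–(iii), graphical structure removes the exponential growth in target evaluations, whether or not the target is multimodal. Under the further conditions of Theorem 1(b), the worst-case cost of one independent sample is of order $d^{1+k/(4s+k)}$ density calls. Exactness then changes only the constant. The two kinds of call have different exponents because density calls can be pooled. Pooling makes the linear term in the interpolation error cheap to estimate, so that the quadratic term sets the cost.

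The result has several limits. Our constants are large, and we have not implemented the sampler. The cliques and the smoothness bound must be known. The lower bound uses a strongly interacting square grid, so it does not show that the cost in Theorem 1(c) is optimal for bounded treewidth. It remains to find the optimal cost for that case, and for hierarchical models in which a few variables belong to many cliques.

## References

Achddou, J., Lam-Weil, J., Carpentier, A., Blanchard, G.: A minimax near-optimal algorithm for adaptive rejection sampling. *Proc. Mach. Learn. Res.* **98**, 94–126 (2019)

Alpert, B.: A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24**, 246–262 (1993)

Anand, K., Jerrum, M.: Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.* **51**, 1280–1295 (2022)

Besag, J.: Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B* **36**, 192–236 (1974)

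Beskos, A., Papaspiliopoulos, O., Roberts, G., Fearnhead, P.: Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* **68**, 333–382 (2006)

Birgé, L., Massart, P.: Estimation of integral functionals of a density. *Ann. Stat.* **23**, 11–29 (1995)

Dawid, A.P.: Applications of a general propagation algorithm for probabilistic expert systems. *Stat. Comput.* **2**, 25–36 (1992)

Dughmi, S., Hartline, J., Kleinberg, R., Niazadeh, R.: Bernoulli factories and black-box reductions in mechanism design. *J. ACM* **68**(2) (2021)

Edwards, R., Sokal, A.: Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* **38**, 2009–2012 (1988)

Fazeli, A., Vardy, A., Yaakobi, E.: Codes for distributed PIR with low storage overhead. In: *IEEE International Symposium on Information Theory* (2015)

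Feng, W., Vishnoi, N., Yin, Y.: Dynamic sampling from graphical models. arXiv:1807.06481 (2018)

Friedli, S., Velenik, Y.: *Statistical Mechanics of Lattice Systems*. Cambridge University Press, Cambridge (2017)

Gilks, W.R., Cironis, L., Barber, S.: Wavelet Monte Carlo: a principle for sampling from complex distributions. *Stat. Comput.* **33** (2023). doi:10.1007/s11222-023-10256-w

Grimmett, G.: *Percolation*, 2nd edn. Springer, Berlin (1999)

Häggström, O., Steif, J.: Propp–Wilson algorithms and finitary codings for high noise Markov random fields. *Comb. Probab. Comput.* **9**, 425–439 (2000)

Helmuth, T., Perkins, W., Regts, G.: Algorithmic Pirogov–Sinai theory. *Probab. Theory Relat. Fields* **176**, 851–895 (2020)

Holzmüller, D., Bach, F.: Convergence rates for non-log-concave sampling and log-partition estimation. *J. Mach. Learn. Res.* **26** (2025)

Huber, M.: Partially recursive acceptance rejection. arXiv:1701.00821 (2017)

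Jacob, P., Thiery, A.: On nonnegative unbiased estimators. *Ann. Stat.* **43**, 769–784 (2015)

Katsoulakis, M., Plecháč, P., Rey-Bellet, L., Tsagkarogiannis, D.: Coarse-graining schemes and a posteriori error estimates for stochastic lattice systems. *ESAIM Math. Model. Numer. Anal.* **41**, 627–660 (2007)

Kotecký, R., Preiss, D.: Cluster expansion for abstract polymer models. *Commun. Math. Phys.* **103**, 491–498 (1986)

Kuntz, J., Crucinio, F., Johansen, A.: Product-form estimators: exploiting independence to scale up Monte Carlo. *Stat. Comput.* **32** (2022)

Marteau-Ferey, U., Bach, F., Rudi, A.: Sampling from arbitrary functions via PSD models. arXiv:2110.10527 (2021)

Nacu, Ş., Peres, Y.: Fast simulation of new coins from old. *Ann. Appl. Probab.* **15**, 93–115 (2005)

Neal, R., Beal, M., Roweis, S.: Inferring state sequences for non-linear systems with embedded hidden Markov models. *Adv. Neural Inf. Process. Syst.* **16** (2004)

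Novak, E.: *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, Berlin (1988)

Propp, J., Wilson, D.: Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algorithms* **9**, 223–252 (1996)

Rhee, C.-H., Glynn, P.: Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63**, 1026–1043 (2015)
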